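# Large Degrees Restore Gaussianity in Graphical Model Testing for Ultra-Long-Memory Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sample covariances of Gaussian time series with decay exponent $1/2<\beta<3/4$ have Rosenblatt-type limits, and one expects the same of graph tests built from them. We show that the answer depends on the hypothesized graph. A coordinate of the local-inverse statistic of Zhai, Zhong and Wu is asymptotically normal if and only if the corresponding degree $s$ satisfies $s/n^{2\beta-1}\to\infty$. Above this threshold we give a finite-sample Gaussian approximation that allows exponentially many variables and degrees proportional to $n$. The order of the variance decreases as the degree grows. For separable processes we find the limit at the threshold, which is a difference of exponentially tilted Rosenblatt variables. We also show that the block bootstrap fails in the new Gaussian regime: on regular graphs it captures only the fraction $(3-2\beta)/\{24(1-\beta)^2\}$ of the variance. A leverage correction restores the nominal size.

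## 1 Introduction

Zhai, Zhong and Wu (2026) test a hypothesized Gaussian graph by inverting the sample covariance matrix on each neighborhood. Building on Zhai, Kolar and Wu (2026), they prove Gaussian and block-bootstrap approximations under two restrictions: the decay exponent must exceed $3/4$, and the maximal degree must be $o(n^{1/4})$. They leave aside the ultra-long-memory range $1/2<\beta<3/4$, where sample covariances have non-Gaussian limits (Taqqu, 1975; Dobrushin and Major, 1979). We ask what happens when memory and degree are both large. It turns out that a large degree removes the non-Gaussian limit.

The reason is that each coordinate of the statistic is a least-squares coefficient, with the neighbors of a node as controls. Long-memory controls nearly span the lowest frequencies, so projecting them out acts as a high-pass filter. With $s$ controls, the filter flattens about $k=(s/n^{2\beta-1})^{1/(2-2\beta)}$ leading eigenvalues of the temporal covariance. A Rosenblatt limit is produced by a few dominant eigenvalues, and it disappears when $k\to\infty$.

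In regression with a fixed number of long-memory regressors, Robinson and Hidalgo (1997) recover normality by deliberately downweighting spectral poles. For partial correlations of dependent series, Cliff et al. (2021) compute effective sample sizes from residual autocorrelations, and Pillai (2026) derives the exact law given one random walk. Nourdin and Zheng (2022) find Rosenblatt limits for the entries of correlated Wishart matrices. With proportionally many regressors, Cattaneo, Jansson and Newey (2018) treat heteroskedasticity, and Lahiry and Tieplova (2026) treat ridge regression with bounded temporal covariances and independent noise. To our knowledge, a transition from Rosenblatt to Gaussian limits driven by the number of controls has not been described.

The filter itself is familiar in randomized linear algebra. Dereziński et al. (2020) approximate the expected residual projection by a resolvent when the sketch size is below the stable rank. Here the stable rank has order $n^{2\beta-1}$, and we need fluctuations above it. We split the spectrum into a head and a tail, as in Halko, Martinsson and Tropp (2011) and Bartlett et al. (2020). We then combine second-order Poincaré inequalities (Chatterjee, 2009; Nourdin, Peccati and Reinert, 2009) with Stein-kernel bounds for maxima (Koike, 2019; Chernozhukov et al., 2022).

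There are three contributions.

1. We prove a **sharp degree threshold** for asymptotic normality, and a **finite-sample Gaussian approximation** above it. These results need neither separability nor any norm bound on the covariance or precision matrix.
2. For separable processes we find the **limit law below, at and above the threshold**.
3. For separable processes we compute the **exact variance deficit of the block bootstrap** and give a **correction** with asymptotically exact size in ultra-high dimension.

Section 2 defines the procedures and Section 3 states the results. The proofs are in the appendices.

## 2 Methodology

Let $X\in\mathbb R^{n\times p}$ have rows $X_1^\top,\dots,X_n^\top$, taken from a centered stationary Gaussian process. Its covariance matrix $\Sigma$ is nonsingular, and its spectral density matrix on $[-1/2,1/2]$ is $\mathbf f$. Fix $1/2<\beta<3/4$ and put $\nu=2-2\beta\in(1/2,1)$.

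**Condition 1.** There is $C_0$ such that $C_0^{-1}|x|^{-\nu}\Sigma\preceq\mathbf f(x)\preceq C_0|x|^{-\nu}\Sigma$.

This is a two-sided spectral counterpart of moving-average coefficients decaying with exponent $\beta$. It holds for the fractional integral of order $1-\beta$ of any Gaussian process whose spectral density has eigenvalues bounded away from zero and infinity. For explicit limits and for the bootstrap we use a stronger, separable model. It includes linear mixtures of independent copies of an ARFIMA process.

**Condition 2.** We have $\mathbf f=f\Sigma$ with $f(x)=|x|^{-\nu}g(x)$. Here $g$ is even and continuous, $C_0^{-1}\le g\le C_0$, and $|g'(x)|\le C_0|x|^{\zeta-1}$ for $x\neq0$ and some $0<\zeta<\nu$.

When only Condition 1 is assumed, $f$ denotes the multiple of $|x|^{-\nu}$ with integral one. In both cases $\Gamma$ is the $n\times n$ Toeplitz matrix with symbol $f$. Constants $c,C$ depend only on $\beta,C_0,\zeta$.

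Let $E$ be the graph of $\Sigma^{-1}$. Given a graph $E_0$, we test $H_0:E\subseteq E_0$, which includes the case $E=E_0$.

### 2.1 Direct Statistic

Let $S_j$ consist of $j$ and its neighbors in $E_0$. Put $s_j=|S_j|$, $s_0=\max_js_j$ and $\mathcal J_0=\{(i,j):i\notin S_j\}$, and assume $\mathcal J_0\ne\emptyset$. With $\hat\Sigma_n=X^\top X/n$, let $\hat\omega_j$ be the vector supported on $S_j$ for which $\hat\Sigma_n\hat\omega_j$ agrees with $e_j$ on $S_j$. The statistic of Zhai, Zhong and Wu is
$$\hat T_n=\sqrt n\max_{(i,j)\in\mathcal J_0}|\hat r_{ij}|,\qquad \hat r_{ij}=e_i^\top\hat\Sigma_n\hat\omega_j .$$
Define $r_{ij}$ in the same way from $\Sigma$. Then $H_0$ holds exactly when all $r_{ij}$ vanish.

The number $\hat r_{ij}$ is the coefficient of column $j$ in the regression of column $i$ on the columns $S_j$. Let $U_{ij}\in\mathbb R^n$ be the population residual of that regression, and $W_j\in\mathbb R^n$ the population residual of column $j$ on $S_j\setminus\{j\}$. Scale both to have entries of unit variance. Let $R_j$ project onto the orthogonal complement of the columns $S_j\setminus\{j\}$. The Frisch–Waugh identity gives
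$$\rho_{ij}:=\frac{\hat r_{ij}-r_{ij}}{\sigma_{ij}}=\frac{U_{ij}^\top R_jW_j}{W_j^\top R_jW_j},\qquad \sigma_{ij}^2=\frac{\operatorname{Var}(X_{ti}\mid X_{t,S_j})}{\operatorname{Var}(X_{tj}\mid X_{t,S_j\setminus\{j\}})}.\tag{1}$$

We attach to node $j$ the quantities
$$\kappa_j=\frac n{s_j},\quad L_j=\kappa_j^{1/\nu},\quad k_j=\frac n{L_j}=\Big(\frac{s_j}{n^{2\beta-1}}\Big)^{1/\nu},\quad H_j=(I+\Gamma/\kappa_j)^{-1},\quad M_j=\Gamma H_j .$$
The matrix $H_j$ damps oscillations with periods longer than $L_j$.

### 2.2 Block Bootstrap

Let $\hat e_{ij}\in\mathbb R^n$ be the least-squares residual of column $i$ on the columns $S_j$. For a block $b$ of $l$ consecutive times, the plug-in scores of Zhai, Zhong and Wu sum to
$$\hat B_{b,ij}=(\hat e_{ij})_b^\top(X\hat\omega_j)_b .$$
Let $\hat F_{n,l}$ be the empirical distribution function of $l^{-1/2}|\hat B_b|_\infty$ over the $n-l+1$ blocks. Their test rejects when $\hat T_n$ exceeds its $(1-\alpha)$-quantile $\hat q_{1-\alpha}$.

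### 2.3 Leverage Correction

We will see that $R_j$ acts like $H_j$. The statistic (1) contains this filter once, whereas a block sum of products of residuals contains it twice. To cancel one factor, put
$$\tilde B_{b,ij}=(\hat e_{ij})_b^\top\,[(R_j)_{bb}]^{-1}\,(X\hat\omega_j)_b ,$$
with the inverse read as zero if it does not exist. Define $\tilde F_{n,l}$ and $\tilde q_{1-\alpha}$ from these sums, and reject when $\hat T_n>\tilde q_{1-\alpha}$. This is the adjustment that appears in the delete-block jackknife (Künsch, 1989) and in the cluster variance estimator of Bell and McCaffrey (2002).

## 3 Theoretical Guarantee

### 3.1 Gaussian Approximation

The first theorem holds under both the null and the alternative.

**Theorem 1.** *Assume Condition 1 and $s_0\le c_0n$, where $c_0>0$ is a sufficiently small constant.*

1. *Let $\mathcal J\subseteq\mathcal J_0$ be nonempty and $k_*=\min_{(i,j)\in\mathcal J}k_j$. Let $G_{\mathcal J}$ be Gaussian with the mean and covariance of $\hat r_{\mathcal J}=(\hat r_{ij})_{\mathcal J}$. Then*
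$$\sup_{\text{rectangles }\mathcal A}\big|\mathbb P(\hat r_{\mathcal J}\in\mathcal A)-\mathbb P(G_{\mathcal J}\in\mathcal A)\big|\le C\Big(\frac{\log^5(3|\mathcal J|)}{k_*}\Big)^{1/4}.$$
*Moreover, whenever $k_j\ge C$,*
$$\operatorname{Var}(\rho_{ij})\asymp\frac{k_j}{s_j^2}=\frac1n\Big(\frac n{s_j}\Big)^{\frac{3-4\beta}{2-2\beta}} .$$
2. *Along any sequence of models and pairs $(i,j)$ with $n\to\infty$, some affine normalization of $\hat r_{ij}$ converges to $N(0,1)$ if and only if $s_j/n^{2\beta-1}\to\infty$.*

Thus $\hat T_n$ is approximated by a Gaussian maximum when $\log p=o(\min_jk_j^{1/5})$. At degrees proportional to $n$, its coordinates fluctuate at the root-$n$ scale for every $\beta$ in our range. Under Condition 2, the symmetry $U_{ij}\mapsto-U_{ij}$ gives $\mathbb E\hat r_{ij}=r_{ij}$, so the approximating vector is centered under $H_0$.

To identify the limits we need a linearization. Zhai, Zhong and Wu use $U_{ij}^\top W_j/n$. The next proposition shows that at large degree it must be replaced by $U_{ij}^\top H_jW_j/n$.

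**Proposition 1.** *Assume Condition 2. Let $\kappa_j^{-(1-\nu)/4}\le\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small constant. With probability at least $1-Ce^{-\epsilon^2s_j}$,*
$$\|\Gamma^{1/2}(R_j-H_j)\Gamma^{1/2}\|_F\le C\epsilon\|M_j\|_F .$$

Put
$$c_f=g(0)\int_{\mathbb R}|y|^{-\nu}\cos(2\pi y)\,dy,\qquad c_g=\int_{\mathbb R}\frac{dy}{(1+|y|^\nu/g(0))^{2}} .$$
Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the kernel $c_f|x-y|^{\nu-1}$ on $[0,1]$. Let $\xi_a,\xi_a'$ be independent standard normal variables.

**Theorem 2.** *Assume Condition 2 with $g$ fixed, $s_j=o(n)$, and $s_j/n^{2\beta-1}\to\theta\in[0,\infty]$. Then*
$$n^{2\beta-1}\rho_{ij}\Rightarrow\sum_{a\ge1}\frac{\mu_a}{1+\theta\mu_a}\,\xi_a\xi_a'\quad\text{if }\theta<\infty,\qquad\quad \frac{s_j}{\sqrt{k_j}}\,\rho_{ij}\Rightarrow N(0,c_g)\quad\text{if }\theta=\infty .$$

The variable $\sum_a\mu_a(\xi_a^2-1)$ has a scaled Rosenblatt law. Reweighting this law by $e^{-\theta x/2}$ changes the variance of $\xi_a$ to $(1+\theta\mu_a)^{-1}$. The first limit is therefore half the difference of two independent tilted Rosenblatt variables.

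### 3.2 Block Bootstrap

Let $G$ be the centered Gaussian vector with the covariance of $(\sigma_{ij}n^{-1/2}U_{ij}^\top H_jW_j)_{\mathcal J_0}$, and let $F(x)=\mathbb P(|G|_\infty\le x)$. Put
$$\delta_n=\max\Big\{\frac{s_0}n,\ \frac ln,\ \frac{\max_jL_j}l\Big\},\qquad \gamma_\beta=\frac{3-2\beta}{24(1-\beta)^2}.$$
As $\beta$ goes from $1/2$ to $3/4$, $\gamma_\beta$ increases from $1/3$ to $1$.

**Theorem 3.** *Assume Condition 2. There are $c,C>0$ such that the following hold with $\mathfrak R_n=\delta_n^c\log(pn)$.*

1. *For every graph $E_0$,*
$$\sup_x\Big|\mathbb P\big(\sqrt n\max_{\mathcal J_0}|\hat r_{ij}-r_{ij}|\le x\big)-F(x)\Big|+\mathbb E\sup_x|\tilde F_{n,l}(x)-F(x)|\le C\mathfrak R_n .$$
2. *If all $s_j$ are equal, then*
$$\mathbb E\sup_x\big|\hat F_{n,l}(x)-F(x/\sqrt{\gamma_\beta})\big|\le C\mathfrak R_n .$$

For example, suppose all degrees lie between $n^{a_1}$ and $n^{a_2}$, where $2\beta-1<a_1\le a_2<1$. Take $l\asymp n^\phi$ with $(1-a_1)/\nu<\phi<1$. Then $\mathfrak R_n\to0$ even when $\log p$ is a small power of $n$.

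**Corollary 4.** *Assume Condition 2 and $\mathfrak R_n\to0$, and fix $0<\alpha<1$.*

1. *Under $H_0$, $\mathbb P(\hat T_n>\tilde q_{1-\alpha})\to\alpha$. The rejection probability tends to one if*
$$\max_{\mathcal J_0}|r_{ij}|\ge C\sqrt{\log(pn)}\,\max_{\mathcal J_0}\sigma_{ij}\sqrt{k_j}/s_j .$$
2. *Suppose all $s_j$ are equal, $p-s_0\to\infty$, and $\Sigma$ has bounded condition number. Then under $H_0$, $\mathbb P(\hat T_n>\hat q_{1-\alpha})\to1$.*

### 3.3 Theoretical Extensions

A sparse null can be moved into the Gaussian regime when $p$ is large enough. Choose two graphs $E_1,E_2$ with degrees in the range above and $E_1\cap E_2=E_0$. Then $E\subseteq E_0$ exactly when $E\subseteq E_1$ and $E\subseteq E_2$. Under Condition 2, running the corrected test on each at level $\alpha/2$ gives asymptotic level at most $\alpha$. By Theorem 2, the superfluous edges also reduce the order of the noise in each coordinate.

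Gaussian fluctuations do not need separability, but correct centering can fail without it.

**Proposition 2.** *Take any $\Sigma$ and any $(i,j)\in\mathcal J_0$ with $n^{2\beta-1}\ll s_j\ll n$. There is a process with covariance $\Sigma$, satisfying Condition 1 with a constant depending only on $\beta$, such that $\mathbb P(\rho_{ij}\le-ck_j/s_j)\to1$.*

By Theorem 1, this is a shift of at least order $\sqrt{k_j}$ standard deviations. So the centered approximation in Theorem 3 cannot hold under Condition 1 alone.

## 4 Concluding Remark

For the local-inverse statistic, $\beta=3/4$ is the boundary of the Gaussian regime only at small degree. Below $3/4$, the boundary continues along the curve $s=n^{2\beta-1}$. Our conditions require a common memory exponent, and we have not treated $\beta=3/4$ itself. The exponents in the approximation bounds are not optimized, and we have not studied the corrected test numerically. Removing the bias of Proposition 2 for smooth nonseparable spectra remains open.

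## A Miscellaneous Contents

### A.1 Notation

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_q$ for the Euclidean, operator, Frobenius and $L^q$ norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. A matrix $O(\epsilon)$ has operator norm at most $C\epsilon$. We drop the indices $i,j$ when they are fixed, and put $v=\kappa\sqrt k$. Note that $k\le s$.

Let $Y$ be the $n\times(s-1)$ matrix of neighbors of $j$, whitened by their population covariance. Put
$$\bar Z=[Z,w,u]=\Gamma^{-1/2}[Y,W,U].$$
Each row of $[Y,W,U]$ has identity covariance. Writing the variance of a linear form as a spectral integral, Condition 1 gives
$$cI\preceq\operatorname{Cov}(\operatorname{vec}\bar Z)\preceq CI,\qquad \mathbb E\,\bar Z^\top\Gamma\bar Z=nI.\tag{2}$$
In particular, each column of $\bar Z$ has conditional covariance at least $cI$ given any of the other columns. Under Condition 2 the entries of $\bar Z$ are independent $N(0,1)$. Finally, put
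$$A=Z^\top\Gamma Z,\qquad B=A^{-1}Z^\top\Gamma,\qquad Q=I-ZB,\qquad \hat M=\Gamma Q=\Gamma^{1/2}R\Gamma^{1/2}.$$
Then $R\Gamma^{1/2}=\Gamma^{1/2}Q$ and $\rho=u^\top\hat Mw/w^\top\hat Mw$. Also $y^\top\hat My=\min_z|\Gamma^{1/2}(y-Zz)|^2$, with minimizer $z=By$.

### A.2 Auxiliary Results

Let $V$ be a centered Gaussian matrix with $d$ columns and $\operatorname{Cov}(\operatorname{vec}V)\preceq CI$. Let $S$ be deterministic and symmetric. The Hanson–Wright inequality and a net of the sphere give, with probability at least $1-2e^{-x}$,
$$\|V^\top SV-\mathbb EV^\top SV\|\lesssim\|S\|_F\sqrt{d+x}+\|S\|(d+x).\tag{3}$$
If the entries of $V$ are independent $N(0,1)$, then with probability at least $1-2e^{-d}$,
$$\|SV\|_F\lesssim\sqrt d\,\|S\|_F,\qquad \|V^\top SV-(\operatorname{tr}S)I\|_F\lesssim d\,\|S\|_F.\tag{4}$$
Indeed, the first bound holds in $L^d$ by Gaussian concentration, also for rectangular $S$. For the second, let $V'$ be an independent copy of $V$. Jensen's inequality and the rotation $(V\pm V')/\sqrt2$ bound its $L^d$ norm by that of $2\|V^\top SV'\|_F$. Apply the first bound twice, and finish with Markov's inequality.

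**Lemma 1.** *The eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ of $\Gamma$ satisfy $\lambda_a\asymp(n/a)^\nu$. Hence $\|\Gamma\|_F\asymp n^\nu$, and $\|M\|_F\asymp v$ when $k\ge1$.*

*Proof.* For $a$ orthonormal vectors in $\mathbb R^n$, the squared moduli of their Fourier transforms add up to a function bounded by $n$ with integral $a$. Therefore
$$a\lambda_a\le\lambda_1+\dots+\lambda_a\lesssim n\int_{|x|\le a/2n}|x|^{-\nu}dx\lesssim a(n/a)^\nu .$$
For the lower bound, put $d=\lfloor n/a\rfloor$ and consider the span of the indicators of $a$ consecutive intervals of length $d$. We have $|\sin(\pi dx)/\sin(\pi x)|\ge2d/\pi$ for $|x|\le1/(2d)$. So every vector in this span has at least the fraction $4/\pi^2$ of its Fourier energy in that band, and $\lambda_a\gtrsim d^\nu$. The norm estimates follow because $2\nu>1$ and the eigenvalues of $M$ are comparable to $\lambda_a\wedge\kappa$. ∎

**Lemma 2.** *Let $q=2\log(3d)$. Let $\Psi_1,\dots,\Psi_d$ be functions of a standard Gaussian vector, in the Gaussian Sobolev space $W^{2,2q}$. Suppose that $|\nabla\Psi_a|$ and $\|\nabla^2\Psi_a\|$ have $L^{2q}$ norms at most $t_1$ and $t_2$. Let $G'$ be Gaussian with the same mean as $\Psi$, variances at least $c$, and $|\operatorname{Cov}\Psi-\operatorname{Cov}G'|_\infty\le t_3$. Then the probabilities that $\Psi$ and $G'$ give to any rectangle differ by at most $Cq(\sqrt q\,t_1t_2+t_3)^{1/2}$.*

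*Proof.* We use the following bound of Chernozhukov et al. (2022). If a centered vector in $\mathbb R^d$, $d\ge2$, has Stein kernel $\tau$, and $\Xi$ is a covariance matrix with diagonal at least $c$, then its joint distribution function differs from that of $N(0,\Xi)$ by at most $C(\mathbb E|\tau-\Xi|_\infty)^{1/2}\log d$. Appending the negatives of the coordinates extends this to rectangles.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. A Stein kernel of $\Psi-\mathbb E\Psi$ is the conditional expectation, given $\Psi$, of
$$\tau_{aa'}=\nabla\Psi_a^\top\int_0^\infty e^{-t}P_t\nabla\Psi_{a'}\,dt,$$
and $\mathbb E\tau=\operatorname{Cov}\Psi$. Since $P_t$ contracts $L^{2q}$, the gradient of $\tau_{aa'}$ has $L^q$ norm at most $2t_1t_2$. The Gaussian $L^q$ Poincaré inequality gives $\|\tau_{aa'}-\mathbb E\tau_{aa'}\|_q\lesssim\sqrt q\,t_1t_2$. Taking the maximum over the entries costs a factor $d^{2/q}\le e$. ∎

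## B Proofs for Section 3

### B.1 Splitting the Spectrum

Work in an eigenbasis of $\Gamma$. Subscripts $1$ and $2$ denote the first $m$ and the remaining $n-m$ coordinates. Put
$$A_2=Z_2^\top\Gamma_2Z_2,\quad B_2=A_2^{-1}Z_2^\top\Gamma_2,\quad \Theta=Z_1A_2^{-1}Z_1^\top,\quad N=(\Gamma_1^{-1}+\Theta)^{-1},\quad J=[I,\,-Z_1B_2].$$
With $z=B_2y_2+z'$, we have
$$|\Gamma^{1/2}(y-Zz)|^2=y_2^\top(\Gamma_2-\Gamma_2Z_2B_2)y_2+z'^\top A_2z'+|\Gamma_1^{1/2}(Jy-Z_1z')|^2 .$$
The minimizer is $z'=A_2^{-1}Z_1^\top NJy$. Consequently
$$\begin{gathered}\hat M=J^\top NJ+0\oplus(\Gamma_2-\Gamma_2Z_2B_2),\qquad B=[0,B_2]+A_2^{-1}Z_1^\top NJ,\\ Qy=(\Gamma_1^{-1}NJy,\ \ y_2-Z_2By).\end{gathered}\tag{5}$$

Let $\epsilon$ be as in Proposition 1. We may assume $\epsilon^2s\ge1$, since otherwise the probability bounds are vacuous. Take $m=\lceil\epsilon^2s\rceil$ and $\lambda=\lambda_m$. By Lemma 1,
$$\lambda/\kappa\lesssim\kappa^{\nu-1}\epsilon^{-2\nu}\le\epsilon^2,\qquad \operatorname{tr}\Gamma_1\lesssim m\lambda,\qquad \|\Gamma_2\|_F^2\lesssim m\lambda^2.\tag{6}$$

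**Lemma 3.** *Under Condition 1, the following hold with probability at least $1-Ce^{-\epsilon^2s}$:*
$$A_2=n(I+O(\epsilon)),\quad \|Z_1\|\lesssim\sqrt s,\quad \|B_2\|\lesssim\epsilon/\sqrt s,\quad J=[I,0]+O(\epsilon),\quad cM_1\preceq N\preceq CM_1,$$
$$\|A^{-1}\|\lesssim1/n,\qquad \|B\|\lesssim1/\sqrt s,\qquad \|\hat M\|\lesssim\kappa,\qquad \|M_1\|_F\lesssim\|\hat M\|_F\lesssim\|M\|_F,$$
*and, for $y\in\{u,w\}$,*
$$(1-C\epsilon)n\le y^\top\hat My\le Cn,\qquad |By|\lesssim1,\qquad |\hat My|\lesssim|My|+\sqrt s\,\lambda .$$
*Under Condition 2 we also have $\Theta=\kappa^{-1}(I+O(\epsilon))$.*

*Proof.* By (2) and (6), $\|\mathbb E\bar Z_2^\top\Gamma_2\bar Z_2-nI\|\lesssim m\lambda$ and $\|\mathbb E\bar Z_2^\top\Gamma_2^2\bar Z_2\|\lesssim m\lambda^2$. So (3), with $x=m$, gives an event of the stated probability on which
$$\begin{gathered}\|\bar Z_2^\top\Gamma_2\bar Z_2-nI\|\lesssim s\lambda\lesssim\epsilon^2n,\qquad \|\Gamma_2\bar Z_2\|\lesssim\sqrt s\,\lambda,\\ \|\bar Z_1\|\lesssim\sqrt s,\qquad \|Z_1Z_1^\top-\mathbb EZ_1Z_1^\top\|\lesssim\epsilon s.\end{gathered}\tag{7}$$
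The eigenvalues of $\mathbb EZ_1Z_1^\top$ are of order $s$, and they equal $s-1$ under Condition 2. For small $\epsilon_0$, the eigenvalues of $\Theta$ are therefore of order $1/\kappa$, and the last claim holds. Since $M_1^{-1}=\Gamma_1^{-1}+I/\kappa$, the first line of the lemma follows. The second line follows from (5), using $A\succeq A_2$ and the fact that $N$ is the upper left block of $\hat M$.

For $y\in\{u,w\}$, the first bound in (7) gives $|B_2y_2|\lesssim\lambda/\kappa$. By a Schur complement, it also gives the lower bound on $y^\top\hat My$. Since $|Jy|\lesssim\sqrt s$, (5) yields $y^\top\hat My\lesssim\kappa s+n$ and $|By|\lesssim1$. Finally, $NM_1^{-1}=I-N(\Theta-I/\kappa)$ has bounded norm. Hence
$$|\hat My|\lesssim|M_1y_1|+(\kappa\sqrt s+\sqrt s\,\lambda)|B_2y_2|+|\Gamma_2y_2|\lesssim|My|+\sqrt s\,\lambda .\qquad∎$$

### B.2 Proof of Theorem 1

Put $q=2\log(3|\mathcal J|)$. For the first assertion we may assume that $k_*/q^5$ exceeds a large constant. Fix a pair in $\mathcal J$. Then $s\ge n^{1-\nu}$ and $q\le s^{1/5}$. Apply Lemma 3 with $\epsilon=\epsilon_0$, which is allowed when $c_0$ is small. In this case
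$$s\lambda^2\asymp n\kappa^{2\nu-1}\le n\kappa^{(2\nu-1)/\nu}=v^2 .$$

**Derivatives.** Let $\Phi=y^\top\hat My$ with $y\in\{w,u+w,u-w\}$. Perturb $(y,Z)$ in the direction $(\dot y,\dot Z)$, and put $d=\dot y-\dot ZBy$ and $e=\dot Z^\top\hat My$. Expanding the least-squares problem to second order gives
$$\dot\Phi=2d^\top\hat My,\qquad \tfrac12\ddot\Phi=\min_z\big\{|\Gamma^{1/2}(d-Zz)|^2-2z^\top e\big\}=d^\top\hat Md-2(Bd)^\top e-e^\top A^{-1}e .$$
On the event of Lemma 3 we have $|\hat My|^2\le\|\hat M\|\Phi\lesssim\kappa n$. For a unit direction, each of the last three terms is then $O(\kappa)$. Polarization and the quotient rule give, on this event,
$$|\nabla\rho|\lesssim\frac{v+|Mu|+|Mw|}n,\qquad \|\nabla^2\rho\|\lesssim\frac\kappa n .$$
By Gaussian concentration, $|Mu|+|Mw|$ has $L^{2q}$ norm at most $C(v+\kappa\sqrt q)\lesssim v$.

Off this event, $\rho$ and its first two derivatives are bounded by a fixed power of $n+\|\bar Z\|+\operatorname{tr}(\bar Z^\top\bar Z)^{-1}$. The trace is the sum of the inverse squared distances from each column to the span of the others. By (2) and Anderson's inequality, each squared distance stochastically dominates $c\chi^2_{n-s}$. The bound therefore has $L^{4q}$ norm at most $n^C$. By Cauchy–Schwarz, the exceptional event contributes at most $n^Ce^{-cs/q}\lesssim1/n$ to the $L^{2q}$ norms.

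The function $\rho$ is smooth outside an algebraic set of codimension $n-s\ge2$, so these estimates also show $\rho\in W^{2,2q}$. Write $X$ as a linear image of one standard Gaussian vector. By (2), each $\bar Z$ is the image of that vector under a map of bounded norm. Thus $\Psi_{ij}=n\rho_{ij}/v_j$ satisfies the derivative bounds of Lemma 2 with $t_1=C$ and $t_2=Ck_*^{-1/2}$.

**Variance.** The Poincaré inequality gives $\operatorname{Var}\Psi_{ij}\lesssim1$. For the lower bound, $\rho$ is linear in $u$ given $(Z,w)$, so
$$\operatorname{Var}\rho\gtrsim\mathbb E\frac{|\hat Mw|^2}{(w^\top\hat Mw)^2}.$$
Given $Z$, the vector $\hat Mw$ is Gaussian with covariance at least $c\hat M^2$. By the Paley–Zygmund inequality, $|\hat Mw|\ge c\|\hat M\|_F$ with probability bounded below. The event of Lemma 3 has probability close to one. On it, $w^\top\hat Mw\lesssim n$ and $\|\hat M\|_F^2\gtrsim\kappa^2(m\wedge k)\gtrsim v^2$. Hence $\operatorname{Var}\rho\asymp v^2/n^2=k/s^2$. Lemma 2 with $t_3=0$ now proves the first assertion.

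**The threshold.** Sufficiency in the second assertion is the case $|\mathcal J|=1$. For necessity, pass to a subsequence with $s=O(n^{1-\nu})$, and use (5) with $m=1$. Since $\Gamma\succeq cI$, (3) gives $A\succeq A_2\succeq cnI$ with probability tending to one. Each entry of $\bar Z^\top\Gamma\bar Z-nI$ has mean zero and variance $O(n^{2\nu})$. Therefore
$$u^\top\hat Mw=u^\top\Gamma w+O_{\mathbb P}(sn^{2\nu-1})=O_{\mathbb P}(n^\nu),\qquad w^\top\hat Mw=n+O_{\mathbb P}(n^\nu).\tag{8}$$
So $n^{1-\nu}\rho=n^{-\nu}u^\top\hat Mw+o_{\mathbb P}(1)$ is tight. Also $\Theta=O_{\mathbb P}(s/n)$, so the scalar $N=\hat M_{11}$ exceeds $cn^\nu$ with probability at least $1/2$.

By (2), we can realize $u=u'+\xi e_1$ and $w=w'+\xi'e_1$, where $\xi,\xi'$ are independent $N(0,c)$ variables, independent of $(Z,u',w')$. Then $u^\top\hat Mw$ is $N\xi\xi'$ plus an affine function of $(\xi,\xi')$. Its four versions under sign changes of $\xi,\xi'$ have the same law, and their alternating sum is $4N\xi\xi'$. Hence, for $x>0$,
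$$\mathbb P(|u^\top\hat Mw|\ge xn^\nu)\ge\tfrac18\,\mathbb P(c|\xi\xi'|\ge x)\ge ce^{-Cx}.$$
Every subsequential limit of $n^{1-\nu}\rho$ inherits this bound, so it is neither degenerate nor Gaussian. The convergence of types theorem completes the proof. ∎

### B.3 Proof of Proposition 1

By Lemma 3 and (6),
$$M_1^{-1}N=I-(\Theta-I/\kappa)N=I+O(\epsilon),\qquad H_2^{-1}=I+O(\epsilon).\tag{9}$$
Together with $J=[I,0]+O(\epsilon)$, this gives
$$\|J^\top NJ-M_1\oplus0\|_F+\|\Gamma_2-M_2\|_F\lesssim\epsilon\|M\|_F .$$
By (4), $\|\Gamma_2Z_2\|_F\lesssim\sqrt s\|M\|_F$ with the required probability. Then $\|\Gamma_2Z_2B_2\|_F\lesssim\epsilon\|M\|_F$, and (5) proves the proposition. On the same event, (5) also gives
$$\|B\|_F\lesssim\sqrt s\,\|M\|_F/n.\tag{10}$$
∎

### B.4 Proof of Theorem 2

Put $h=\kappa/(\kappa+f)$ and $\chi=1-h$. Let $\mathcal L(\varphi)$ be the convolution operator on $\ell^2(\mathbb Z)$ with symbol $\varphi$. Let $D_0$ project onto $\{1,\dots,n\}$, and identify $n\times n$ matrices with operators on its range.

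**Lemma 4.** *Assume Condition 2. Let $\kappa\ge1$ be arbitrary, and define $L,H,M$ from it as before. Then*
$$\|M/\kappa-D_0\mathcal L(\chi)\|_F^2+\|\Gamma H^2/\kappa-D_0\mathcal L(h\chi)\|_F^2\lesssim\log(e+n/L).$$
*If $D$ projects onto a finite interval and $\varphi\in\{\chi,h\chi\}$, then $\|D\mathcal L(\varphi)(1-D)\|_F\lesssim1$. Finally,*
$$L\int\chi^2=c_g+O(L^{-c}),\qquad L\int h^2\chi^2=\gamma_\beta c_g+O(L^{-c}).$$

*Proof.* For $\varphi\in\{\chi,h\chi\}$, Condition 2 gives
$$|\varphi(x)|\lesssim1\wedge|Lx|^{-\nu},\qquad |\varphi'(x)|\lesssim|x|^{-1}\big(|Lx|^\nu\wedge|Lx|^{-\nu}\big).$$
Since $\nu>1/2$, we get $\int\varphi^2\lesssim1/L$ and $\int\varphi'^2\lesssim L$. The Fourier coefficients thus satisfy $\sum_d(L+d^2/L)|\varphi_d|^2\lesssim1$. It follows that
$$\sum_d|d||\varphi_d|^2\lesssim1,\qquad \Big(\sum_{|d|>a}|\varphi_d|\Big)^2\lesssim\frac L{L+a}.\tag{11}$$
The first sum bounds $\|D\mathcal L(\varphi)(1-D)\|_F^2$.

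Write $\mathcal T(\varphi)=D_0\mathcal L(\varphi)D_0$, so that $H=\mathcal T(1/h)^{-1}$. For $y\in\mathbb R^n$ with Fourier transform $\hat y$, completing the square gives
$$y^\top(\mathcal T(h)-H)y=\min_{z\in\mathbb R^n}\int|h\hat y-\hat z|^2/h .$$
In particular $0\preceq\mathcal T(h)-H\preceq I$. For $y=e_t$, put $a=\min(t-1,n-t)$, and take $\hat z$ to be $\hat y$ times the $a$th Fourier partial sum of $h$. The weight $1/h$ is bounded on $|x|>1/L$ and has integral $O(1/L)$ on the rest. By (11),
$$(\mathcal T(h)-H)_{tt}\lesssim\sum_{|d|>a}|\chi_d|^2+\frac1{L+a}.$$
Summing over $t$ gives
$$\|\mathcal T(h)-H\|_F^2\le\operatorname{tr}(\mathcal T(h)-H)\lesssim\log(e+n/L).$$
Now $M/\kappa=I-H$ and $\Gamma H^2/\kappa=H(I-H)$. Also $\|\mathcal T(h\chi)-\mathcal T(h)\mathcal T(\chi)\|_F\lesssim1$ by (11). The first claim follows.

For the integrals, substitute $y=Lx$. Replacing $g(y/L)$ by $g(0)$ and extending the range to $\mathbb R$ costs at most
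$$C\int(1\wedge|y|^{-2\nu})(1\wedge|y/L|^\zeta)\,dy\lesssim L^{-c}.$$
The first limit is $c_g$. With $t=|y|^\nu/g(0)$, the ratio of the second limit to the first is a ratio of beta integrals:
$$\frac{\int_0^\infty t^{1/\nu+1}(1+t)^{-4}dt}{\int_0^\infty t^{1/\nu-1}(1+t)^{-2}dt}=\frac1{6\nu}\Big(\frac1\nu+1\Big)=\gamma_\beta .\qquad∎$$

We now prove the theorem. If $\theta>0$, apply Proposition 1 with $\epsilon\to0$ sufficiently slowly. Conditioning on $Z$ gives $u^\top\hat Mw=u^\top Mw+o_{\mathbb P}(\|M\|_F)$. Lemma 3 and the bound $w^\top\hat Mw\le|W|^2$ give $w^\top\hat Mw/n\to1$ in probability. If $\theta=0$, (8) gives the same conclusions with $\Gamma$ in place of $M$.

When $\theta=\infty$, Lemma 4 gives $\|M\|_F^2\sim c_gv^2$, while $\|M\|\le\kappa=o(v)$. Lyapunov's theorem yields $u^\top Mw/v\Rightarrow N(0,c_g)$.

When $\theta<\infty$, we need the limits of the eigenvalues. The $d$th Fourier coefficient of $|x|^{-\nu}(g(x)-g(0))$ is $O(d^{\nu-1-\zeta})$, as one sees by splitting at $|x|=1/d$ and integrating by parts. Hence $\Gamma_{t,t+d}\sim c_fd^{\nu-1}$. By dominated convergence, the step kernels $n^{1-\nu}\Gamma_{\lceil nx\rceil,\lceil ny\rceil}$ tend to $c_f|x-y|^{\nu-1}$ in $L^2([0,1]^2)$. The Hoffman–Wielandt inequality gives $(n^{-\nu}\lambda_a)_a\to(\mu_a)_a$ in $\ell^2$.

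Since $n^\nu/\kappa\to\theta$, the eigenvalues of $n^{-\nu}M$ converge in $\ell^2$ to $\mu_a/(1+\theta\mu_a)$. Diagonalizing the bilinear form finishes the proof. ∎

### B.5 Proof of Theorem 3

Let $D=D_b$ project onto the block $b$. For a matrix $S$, let $S^{[b]}$ be $(S_{bb})^{-1}$ padded with zeros. Define random and deterministic kernels by
$$\begin{aligned}\text{plain:}\quad&\hat K_b=\Gamma^{1/2}RDR\Gamma^{1/2},&K_b&=\Gamma^{1/2}HDH\Gamma^{1/2};\\ \text{corrected:}\quad&\hat K_b=\Gamma^{1/2}RR^{[b]}R\Gamma^{1/2},&K_b&=\Gamma^{1/2}HH^{[b]}H\Gamma^{1/2}.\end{aligned}$$
We have $X\hat\omega_j=nRX_{\cdot j}/|RX_{\cdot j}|^2$. So in each case the block sum equals
$$\sigma_{ij}\,\frac n{w^\top\hat Mw}\,(u-\rho w)^\top\hat K_bw.\tag{12}$$

**Lemma 5.** *In both cases $\|K_b\|\le\kappa$ and $\operatorname{tr}K_b\le l$. If $L\log n\le l$, the corrected kernel satisfies*
$$\|K_b-DM\|_F\lesssim(L\log n/l)^{1/6}\,v\sqrt{l/n}.$$

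*Proof.* The claims for the plain kernel are immediate. The corrected kernel is $M^{1/2}\Pi M^{1/2}$, where $\Pi$ projects onto the range of $H^{1/2}D$. This gives the norm bound. Put $\Gamma_b=\Gamma^{1/2}D\Gamma^{1/2}$ and $H_-=(I+(\Gamma-\Gamma_b)/\kappa)^{-1}$. Woodbury's identity gives $K_b=\kappa(H_--H)=H_-\Gamma_bH$. Since $H_-$ and $H$ are contractions, $\operatorname{tr}K_b\le\operatorname{tr}\Gamma_b=l$.

For the last claim, write
$$K_b-DM=M^{1/2}(\Pi-D)M^{1/2}+[M^{1/2},D]M^{1/2}.$$
Lemma 4 gives $\|[H,D]\|_F=\|[M,D]\|_F/\kappa\lesssim\sqrt{\log n}$. Apply the inequality $\sqrt y\,|\sqrt x-\sqrt y|\le|x-y|$ entrywise in the eigenbasis. It shows that the second term has Frobenius norm at most $\|[M,D]\|_F$.

Let $\eta=(L\log n/l)^{1/3}$ and $S=H^{-1/2}\mathbf 1\{\Gamma\le\kappa/\eta\}$. The projections $\Pi$ and $D$ have equal rank, and $(I-\Pi)H^{1/2}D=0$. The same entrywise inequality therefore gives
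$$\tfrac12\|\Pi-D\|_F^2=\|(I-\Pi)D\|_F^2\le\|D-H^{1/2}DS\|_F^2\le\frac4{\eta^2}\|[H,D]\|_F^2+\|D\mathbf 1\{\Gamma>\kappa/\eta\}\|_F^2 .$$
The indicator is at most $2\Gamma(\Gamma+\kappa/\eta)^{-1}$. By Lemma 4 with $\kappa/\eta$ in place of $\kappa$, the last term is $O(\eta l/L+\log n)$. Hence $\|\Pi-D\|_F^2\lesssim\eta l/L$. The claim follows because $\kappa^2l/L=v^2l/n$. ∎

**Lemma 6.** *Let $\epsilon$ be as in Proposition 1, with $\epsilon^2\ge(l/n)^{1-\nu}$. In both cases, with probability at least $1-Ce^{-\epsilon^2s}$,*
$$\|\hat K_b-K_b\|_F\lesssim\epsilon\|K_b\|_F+\frac ln\|M\|_F,\qquad \operatorname{tr}\hat K_b\lesssim l .$$

*Proof.* Work on the event of Appendix B.3. Write $K=K_b$ and $\tilde Q=H^{-1}Q$. We first prove both bounds for $\tilde Q^\top K\tilde Q$, which equals $\hat K_b$ in the plain case. By (5) and (9),
$$\tilde Q=I+O(\epsilon)-PZ_2B,\qquad P=\begin{pmatrix}0\\H_2^{-1}\end{pmatrix},\qquad\|P\|\le2 .$$
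Let $\Pi_1$ project onto the row space of $Z_1$. It has rank $m$ and is independent of $Z_2$. By (5) and Lemma 3, $\|B\|\lesssim s^{-1/2}$ and $\|(I-\Pi_1)B\|\lesssim\epsilon s^{-1/2}$.

Put $S=P^\top KP$ and $\Xi=Z_2^\top SZ_2-(\operatorname{tr}S)I$. Condition on $Z_1$, and apply (4) to $Z_2$ and to its restriction to the range of $\Pi_1$. Splitting $B=\Pi_1B+(I-\Pi_1)B$, we obtain with the required probability
$$\|KPZ_2B\|_F\lesssim(\sqrt{m/s}+\epsilon)\|K\|_F,\qquad \|B^\top\Xi B\|_F\lesssim(m/s+\epsilon)\|K\|_F,$$
and $\|K^{1/2}PZ_2B\|_F^2\lesssim\operatorname{tr}K$. By (10),
$$(\operatorname{tr}S)\|B^\top B\|_F\lesssim l\,\|B\|\,\|B\|_F\lesssim l\,\|M\|_F/n .$$
Expanding $\tilde Q^\top K\tilde Q$ now gives the Frobenius bound. Its trace is $\|K^{1/2}\tilde Q\|_F^2\lesssim l$.

For the corrected case we show that
$$(1-C\epsilon)H_{bb}\preceq R_{bb}\preceq(1+C\epsilon)H_{bb}.\tag{13}$$
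Let $x$ be supported on $b$, and put $e=Z_2^\top\Gamma_2^{1/2}x_2$. By (5),
$$x^\top Rx=\big|N^{1/2}(\Gamma_1^{-1/2}x_1-Z_1A_2^{-1}e)\big|^2+|x_2|^2-e^\top A_2^{-1}e .$$
The vectors $x_2$ range over a deterministic subspace of dimension at most $l$. Let $\Pi_2$ project onto it. By (3), (6) and Lemma 1, with the required probability,
$$\|Z_2^\top\Gamma_2^{1/2}\Pi_2\|^2\lesssim\operatorname{tr}(\Pi_2\Gamma_2)+s\lambda\lesssim n(l/n)^{1-\nu}+\epsilon^2n\lesssim\epsilon^2n .$$
Hence $|N^{1/2}Z_1A_2^{-1}e|\lesssim\epsilon|x_2|$ and $e^\top A_2^{-1}e\lesssim\epsilon^2|x_2|^2$, uniformly in $x$. The last claim of Lemma 3 places $N$ between $(1\pm C\epsilon)M_1$, and $H_2=I+O(\epsilon)$. This proves (13).

By (13), $\hat K_b$ lies between $(1\pm C\epsilon)\tilde Q^\top K\tilde Q$. For a positive semidefinite matrix $S'$, the relation $-\epsilon S'\preceq\Delta\preceq\epsilon S'$ implies $\|\Delta\|_F\le\epsilon\|S'\|_F$, by Hölder's inequality for Schatten norms. Both bounds therefore transfer to $\hat K_b$. ∎

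We now prove the theorem. Put $\delta=\delta_n$ and $\Lambda=\log(pn)$. Call a quantity *negligible* if it is $O(\delta^{c_1}\Lambda^{C_1})$ for some constants $c_1>0$ and $C_1\ge1$. We may assume that $\mathfrak R_n$ is below a small constant. For $c$ small enough, each of the finitely many negligible quantities below is then $O(\mathfrak R_n)$.

**Covariances.** If $D$ projects onto an interval of length $l$, then $\langle D\mathcal L(\varphi),D\mathcal L(\varphi')\rangle=l\int\varphi\varphi'$ for real symbols $\varphi,\varphi'$. Let $b,b'$ be equal or disjoint. For the corrected kernels, Lemmas 4 and 5 give
$$\frac1l\langle K_{j,b},K_{j',b'}\rangle=\mathbf 1\{b=b'\}\,\frac1n\langle M_j,M_{j'}\rangle+\frac{v_jv_{j'}}n\times\text{negligible}.\tag{14}$$
Indeed, up to this error the left side is $l^{-1}\langle D_bM_j,D_{b'}M_{j'}\rangle$, which vanishes for disjoint blocks. For equal blocks, both sides are approximated by $\kappa_j\kappa_{j'}\int\chi_j\chi_{j'}$.

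For plain kernels and equal degrees, $\langle K_b,K_{b'}\rangle=\|D_b\Gamma H^2D_{b'}\|_F^2$. Lemma 4 and the bound $L\ge1/\delta$ then give (14) with the main term multiplied by $\gamma_\beta$. In both cases $\|K_b\|_F\asymp v\sqrt{l/n}$.

Under Condition 2, all cross-covariance matrices of the vectors $u_{ij},w_j$ are scalar multiples of $I$. For symmetric $K,K'$, Isserlis' formula gives
$$\operatorname{Cov}(u_{ij}^\top Kw_j,\ u_{i'j'}^\top K'w_{j'})=\varrho_{ij,i'j'}\langle K,K'\rangle,\tag{15}$$
where $\varrho$ is a correlation matrix that does not depend on $K,K'$.

**Linearization.** Take $\epsilon=\delta^{(1-\nu)/4}$. Since $s_j\ge k_j\ge\delta^{-2}$, Proposition 1 and Lemma 6 hold for all $j,b$ outside an event of probability at most $Cpne^{-1/\delta}$, which is negligible.

Given $Z$, the vectors $u,w$ are independent standard Gaussians. So a matrix $S$ determined by $Z$ satisfies
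$$|u^\top Sw|+|w^\top Sw-\operatorname{tr}S|\lesssim\Lambda\|S\|_F$$
with probability at least $1-(pn)^{-4}$. Apply this to $\hat M$, $\hat M-M$, $\hat K_b$ and $\hat K_b-K_b$, for all $i,j,b$. Since $\operatorname{tr}\hat M\le n$ and $v/n\le s^{-1/2}$, Lemma 3 shows that $w^\top\hat Mw/n-1$ is negligible. Moreover $|\rho|\lesssim\Lambda v/n$ and $w^\top\hat K_bw\lesssim\Lambda l$.

Consequently, by (1) and (12), outside an event of negligible probability we may replace
$$\sqrt n(\hat r_{ij}-r_{ij})\ \text{ by }\ \sigma_{ij}n^{-1/2}u^\top Mw,\qquad l^{-1/2}\times\text{(block sum)}\ \text{ by }\ \sigma_{ij}l^{-1/2}u^\top K_bw .$$
Each error is a negligible multiple of $\sigma_{ij}v_j/\sqrt n$, uniformly in $i,j,b$.

**Gaussian approximation.** Divide each of these bilinear forms by $\sigma_{ij}v_j/\sqrt n$. The Hessians then have norm $O(\sqrt\delta)$, because $\|M\|,\|K_b\|\le\kappa$. For $q\lesssim\Lambda$, the gradients have bounded $L^{2q}$ norms. By (14) and (15), Lemma 2 applies with negligible error to the statistic, to one block, and to two disjoint blocks jointly.

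The linearization errors are absorbed by Nazarov's inequality. It states that, for a Gaussian vector in $\mathbb R^d$ with variances at least $c$, moving the faces of a rectangle by at most $t$ changes its probability by at most $Ct\sqrt{\log(3d)}$.

This proves the approximation for the statistic. It also shows that two disjoint corrected block vectors, scaled by $l^{-1/2}$, are approximated on rectangles by two independent copies of $G$. For plain blocks and equal degrees, the same holds with $\sqrt{\gamma_\beta}\,G$.

**Empirical distribution.** The fraction of pairs of blocks that overlap is $O(l/n)$. Hence $\sup_x\mathbb E(\tilde F_{n,l}(x)-F(x))^2\le\eta$ for a negligible $\eta$. The function $F$ is continuous. Comparing the two distribution functions on a grid of $d$ quantiles of $F$ gives
$$\mathbb E\sup_x|\tilde F_{n,l}(x)-F(x)|\le1/d+\sqrt{d\eta},$$
which is negligible for $d=\lceil\eta^{-1/3}\rceil$. The argument for $\hat F_{n,l}$ is identical. ∎

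### B.6 Proof of Corollary 4

Fix a small $\eta>0$. By Theorem 3, with probability tending to one, $\tilde q_{1-\alpha}$ lies between the $(1-\alpha\pm\eta)$-quantiles of $F$. Letting $\eta\to0$ gives the size.

The largest standard deviation of $G$ is $\varsigma\asymp\max\sigma_{ij}v_j/\sqrt n$. Both $\tilde q_{1-\alpha}$ and $\sqrt n\max|\hat r_{ij}-r_{ij}|$ are at most $C\varsigma\sqrt{\log(pn)}$ with probability tending to one. This gives the power.

For the second assertion, fix $j$. By (15), $(G_{ij})_{i\notin S_j}$ has covariance
$$\frac{\|M\|_F^2}n\cdot\frac{\operatorname{Cov}(X_{t,S_j^c}\mid X_{t,S_j})}{\operatorname{Var}(X_{tj}\mid X_{t,S_j\setminus\{j\}})} .$$
When the condition number is bounded, this is at least a fixed multiple of $\varsigma^2I$. By Anderson's inequality, the median $m_G$ of $|G|_\infty$ satisfies $m_G/\varsigma\to\infty$. Gaussian concentration then gives $|G|_\infty/m_G\to1$ in probability. By Theorem 3, $\hat T_n/m_G\to1$ and $\hat q_{1-\alpha}/m_G\to\sqrt{\gamma_\beta}<1$ in probability. ∎

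### B.7 Proof of Proposition 2

Let $f$ be the multiple of $|x|^{-\nu}$ with integral one. Extend $(Y_t,W_t,U_t)$ to a linear coordinate system in which $\Sigma$ is the identity. In these coordinates, take the spectral density
$$fI+\eta(f-1)(e_Ue_W^\top+e_We_U^\top).$$
For a small constant $\eta>0$, it lies between $fI/2$ and $3fI/2$. Its integral is $I$. So the process has covariance $\Sigma$ and satisfies Condition 1.

The pair $(U,W)$ is independent of $Y$ and has cross-covariance $\eta(\Gamma-I)$. Given $Y$, the variable $U^\top RW$ has variance $O(\|\hat M\|_F^2)$ and mean
$$\eta\operatorname{tr}\{R(\Gamma-I)\}=\eta\{s-1-\operatorname{tr}(\Gamma-\hat M)\}.$$
On the event of Lemma 3 with $\epsilon=\epsilon_0$, we have $\|\hat M\|_F\lesssim v$ and $W^\top RW\lesssim n$. Since $\hat M\preceq\Gamma$ and $\|\hat M\|\lesssim\kappa$, we also have
$$\operatorname{tr}(\Gamma-\hat M)\ge\sum_a(\lambda_a-C\kappa)_+\gtrsim\kappa k .$$
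Finally, $v/(\kappa k)=k^{-1/2}\to0$ and $s/(\kappa k)=\kappa^{1/\nu-2}\to0$. By Chebyshev's inequality, $\rho\le-c\kappa k/n=-ck/s$ with probability tending to one. ∎
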